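# Exponential Regret Even With an Optimistic Initialisation: Tight Bounds for Greedy Linearised Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic Pessimistically Initialised $Q$-Learning (OPIQ) keeps its optimism outside the value network, because generalisation can erase an optimistic initialisation. We ask whether a better architecture or initialisation could make this separation unnecessary, and show that for greedy linearised networks it cannot. We study noiseless one-step problems in which the agent chooses between a known payoff and an unknown affine reward on $\{-1,1\}^d$, over a worst-case sequence of $K$ states. An external novelty bonus achieves regret $O(d)$. Without a bonus, every kernel and every initialisation suffers regret $\Omega(K)$ for $K<e^{d/8}$, whether the network is refitted by least squares or takes one gradient step per sample with count-based learning rates. For least squares we determine the best possible regret for all $K$ and $d\ge2$, up to universal constants. For large $K$ it is $\Theta(2^d\log d/d)$, only a factor of order $d/\log d$ better than a lookup table. On the unit sphere in four or more dimensions, no fixed agent of either kind has sublinear worst-case regret.

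## 1 Introduction

A reinforcement learning (RL) agent in a large state space has to explore and to generalise. In a table, exploration can be driven by starting every value high, since an entry stays high until its action is tried. In a network, training on one input changes the values of the others.

Rashid et al. (2020) argue that this makes optimistic initialisation unsuitable for deep RL. Their algorithm, OPIQ, instead acts on the augmented values
$$Q^+(s,a)=Q(s,a)+\frac{C}{(N(s,a)+1)^M},$$
where the counts $N$ are stored outside the network. They prove that this is efficient in the tabular setting. Their evidence that the external term is needed is empirical: a regression experiment, and baselines that raise the final bias or shift the rewards. This leaves open whether OPIQ could be improved by removing the term and designing the network more carefully.

Consider the model $Q(x)=a+bx$, initialised at $a=C>0$ and $b=0$, with true reward $r(x)=x-1$. Suppose the agent tries $x=1$ and takes the gradient step that fits the observed reward of $0$. Then $Q(2)=-C/2$. Offered a choice between $x=2$ and a sure payoff of $0.1$, it takes the sure payoff forever, although $r(2)=1$. Increasing $C$ only lowers $Q(2)$. A lookup table avoids this failure, but it has to try every input separately. One might hope for a network between these extremes, which stays optimistic and still learns simple rewards quickly.

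We show that no linearised network does so under either of two standard training rules. We allow an arbitrary kernel and an arbitrary initial function, with no continuity, symmetry or size assumptions. Both may be tuned to the reward class and to the number of episodes.

Our main tool is a dichotomy (Theorem 1). Take a set of inputs, any one of which could be the only rewarding one. A greedy agent either gets permanently stuck on some problem, or explores that set essentially one input at a time. For affine rewards on the hypercube this gives an exponential lower bound, which we match up to constants for least-squares training (Theorem 2). On spheres it gives nearly linear regret for tuned agents in high dimension, and linear regret for fixed agents from dimension four (Theorem 3).

## 2 Background

We consider episodes of horizon $H=1$ with two actions. A state is a pair $(x,\tau)$ consisting of an input $x\in\mathcal X$ and a payoff $\tau\in[-3,3]$. The action *stop* pays $\tau$, which the agent knows. The action *try* pays $r(x)$ and reveals it without noise. The function $r$ is unknown and belongs to a class $\mathcal F$ of functions $\mathcal X\to[-2,2]$. Rescaling all rewards to $[0,1]$ changes only constants.

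A *problem* consists of $r\in\mathcal F$ and a sequence of states. As in Jin et al. (2018), this sequence is arbitrary. The regret of an episode is $\max\{r(x),\tau\}$ minus the reward received, so it lies in $[0,5]$. We write $\mathrm{Reg}(K)$ for the supremum over problems of the total regret in $K$ episodes.

The value of *try* is estimated by a linearised network $Q(x)=f(x)+\langle w,\phi(x)\rangle$, with $w=0$ initially. Here $f:\mathcal X\to\mathbb R$ is the *initialisation* and $k(x,y)=\langle\phi(x),\phi(y)\rangle$ is the *kernel*. This describes linear models on arbitrary features, and wide networks in the tangent kernel regime (Jacot et al., 2018). The payoff $\tau$ is not an input to the network.

The agent is greedy: it tries if and only if $Q(x)\ge\tau$. After each try it trains by one of two rules.

**Refitting:** $w$ minimises $\sum_i(Q(x_i)-r(x_i))^2+\lambda\|w\|^2$ over all past tries, for a fixed $\lambda>0$. If $k$ is strictly positive definite, we also allow $\lambda=0$, meaning the minimum-norm *exact fit*. This models training to convergence on a complete replay buffer.

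**Online updates:** $Q\leftarrow Q+\eta_N\,(r(x)-Q(x))\,k(\cdot,x)$, where $N$ is the number of times $x$ has been tried and $\eta_1>0$. For $k(x,y)=\mathbb 1\{x=y\}$, this is the tabular update of OPIQ without its bonuses.

An *agent* is a choice of $k$, $f$ and one of these rules. If $k$ and $f$ are drawn at random, our lower bounds hold for every draw, with a hard problem that may depend on the draw.

## 3 The Cost of Keeping Optimism in the Network

In this section we explain the obstruction, state it for a general reward class, and apply it to affine rewards.

### 3.1 Motivations

**A small reward class can single out many inputs.** Let $\gamma\in(0,1]$. We call a finite set $Y\subseteq\mathcal X$ *$\gamma$-exposed* if for every $x\in Y$ there is $r_x\in\mathcal F$ with
$$r_x(x)\ge\gamma,\qquad r_x(y)\le0\quad\text{for all }y\in Y\setminus\{x\}.$$
Affine functions in $d$ dimensions expose exponentially many inputs at a constant margin. This causes no statistical difficulty, since $d+1$ affinely independent observations determine the reward.

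**Extrapolation needs negative weights.** A linearised network predicts a weighted sum of the observed rewards, plus whatever remains of its initialisation. If the weights are nonnegative, the observations of $r_x$ on the rest of $Y$ contribute at most $0$ at $x$. Only the remainder of the initialisation can then make the agent try $x$.

**The environment can remove the negative weights.** Every buffer contains a sub-buffer whose weights at $x$ are nonnegative. An agent that never gets stuck must retain optimism at $x$ after training on that sub-buffer. We show by induction that it then retains at least as much after training on the whole buffer. It therefore stays optimistic at $x$ long after the data have determined $r(x)$.

### 3.2 A General Lower Bound

**Theorem 1.** *Let $\mathcal F$ contain the constants $0$ and $1$, and let $Y$ be a $\gamma$-exposed set of size $n$. For every agent, at least one of the following holds.*

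*(a) There is a single problem on which the regret is at least $\frac\gamma2(K-n+1)$ for every $K$.*

*(b) For every $K$ there is a problem with $r\equiv0$ and regret at least $\frac1{16}\min\{K,\gamma n\}$. If the agent refits and $K\ge n\ge1/\gamma$, there is also one with regret at least $\frac1{16}\gamma n\ln(1/\gamma)$.*

The proof is in Appendix A. Applying the theorem to a subset of $Y$ of size $\min\{n,\lceil K/2\rceil\}$ gives, for every agent and every $K$,
$$\mathrm{Reg}(K)\ \ge\ \frac{\gamma}{16}\min\{n,K/2\}.\tag{1}$$

### 3.3 Binary Inputs

Let $\mathcal X=\{-1,1\}^d$ with $d\ge2$, and let $\mathcal F$ consist of the functions
$$r(x)=\theta_0+\frac1d\sum_{i=1}^d\theta_ix_i,\qquad\theta_0,\dots,\theta_d\in[-1,1].$$
Let $V(j)=\sum_{i\le j}\binom di$, and let $j_K$ be the least $j\ge1$ with $KV(j)\ge2^d$. Define
$$\Phi(K,d)=\frac1d\min\{j_KK,\ 2^d\ln d\}.$$

**Theorem 2.** *For this class and every $K\ge1$:*

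1. *Every refitting agent has $\mathrm{Reg}(K)\ge\Phi(K,d)/32$.*
2. *Some exact-fit agent with a constant initialisation has $\mathrm{Reg}(K)\le80\,\Phi(K,d)$.*
3. *Every online agent has $\mathrm{Reg}(K)\ge\min\{j_KK,2^d\}/(32d)$.*

*In particular, every agent has $\mathrm{Reg}(K)\ge K/128$ when $K<e^{d/8}$.*

The proof is in Appendix B. The agent in part 2 averages rewards within the cells of a partition. Its guarantee holds for every $r:\mathcal X\to[-2,2]$ that changes by at most $2/d$ when one bit is flipped. So the best refitting agent gains only a constant factor from knowing that the reward is affine rather than merely Lipschitz.

An external bonus removes the exponential cost. Rashid et al. motivate their bonus as an approximation to an indicator of novelty. Call $x$ novel if it lies outside the affine hull of the inputs tried so far. Fit a zero-initialised affine model by least squares, and act greedily on
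$$Q^+(x)=\max\{Q(x),-2\}+5\cdot\mathbb 1\{x\text{ is novel}\}.$$
Every novel input is tried, which can happen at most $d+1$ times. At every other input $Q^+(x)=r(x)$. The regret is therefore at most $5(d+1)$ for all $K$. This is the standard span argument for noiseless linear functions (Li et al., 2008). Note that it uses a novelty test suited to the reward class, in place of visit counts.

### 3.4 Continuous Inputs

Now let $\mathcal X$ be the unit sphere in $\mathbb R^d$. Let $\mathcal F$ consist of the functions $\theta_0+\langle\theta,x\rangle$ with $|\theta_0|\le1$ and $\|\theta\|_2\le1$. The bonus above again achieves regret at most $5(d+1)$.

**Theorem 3.** *For this class and each $d\ge4$, there are constants $c_d,C_d>0$ such that:*

1. *Every agent has $\mathrm{Reg}(K)\ge c_dK^{1-2/(d-1)}$ for all $K$.*
2. *For each $K$, some exact-fit agent has $\mathrm{Reg}(K)\le C_dK^{1-1/d}$.*
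3. *Every agent chosen independently of $K$ has $\liminf_{K\to\infty}\mathrm{Reg}(K)/K>0$.*

The best exponent for tuned agents is thus $1-\Theta(1/d)$. The proof is in Appendix C.

## 4 Related Work

**Tabular setting:** Optimistic initial values drive exploration in the analyses of Even-Dar and Mansour (2001) and Jin et al. (2018). Rashid et al. (2020) show that an additive count-based term can replace them without weakening the guarantee of Jin et al. Our results show that the reverse replacement, of an external term by an initialisation, can be exponentially costly once generalisation is required.

**Function approximation:** Machado et al. (2015) and Sun et al. (2022) obtain an optimistic initialisation by shifting rewards, and report empirical gains. Wahab et al. (2026) build value bonuses from ensemble errors and show how to make the initial values optimistic. Explicit bonuses give sublinear regret for linear models (Abbasi-Yadkori et al., 2011) and, under suitable assumptions, for kernels and wide networks (Yang et al., 2020). Greedy least squares is known to fail on some instances and to succeed when contexts are sufficiently diverse (Kannan et al., 2018). We are not aware of an earlier regret lower bound that holds for all kernels and initialisations on a fixed, easily learned reward class. Our protocol is a real-valued form of apple tasting (Helmbold et al., 2000).

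**Techniques:** Lemma 1 is a special case of the solvability of linear complementarity problems with positive principal minors (Cottle et al., 1992). For symmetric kernels, its use is close to the variational arguments relating equilibrium and maximum principles in potential theory (Ninomiya, 1957). The positivity property derived in Lemma 2 is the condition studied by Pang and Chandrasekaran (1985) in connection with pivoting algorithms. Exposed sets are a one-sided, margin version of the star sets of Hanneke and Yang (2015).

## 5 Ablations and Baselines

We next vary three parts of the setting, one at a time. The second variant corresponds to the baseline of Rashid et al. that combines a raised bias with intrinsic rewards, here with exact counts.

**Proposition 1.** *Let $\mathcal F$ and $Y$ be as in Theorem 1.*

1. ***Random states.*** *For every exact-fit agent, there are $r\in\mathcal F$ and a finitely supported state distribution such that, with i.i.d. states, the limit of the expected regret as $K\to\infty$ is at least $\gamma n/2$.*
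2. ***Intrinsic rewards.*** *Suppose a refitting agent uses the target $r(x)+\beta(N)$ for all stored copies of an input tried $N$ times. If $0\le\beta(m)\le\gamma/4$ for some $m\geq 1$, then $\mathrm{Reg}(K)\ge\frac\gamma4\min\{n,\lfloor K/(m+1)\rfloor\}$.*
3. ***No known payoff.*** *Replace stop by an extra input $z$ with reward $\gamma/2$, learned by the same exact-fit network. Let each episode offer either a single input or a pair $\{x,z\}$, with ties resolved in favour of $x$. Then the worst-case regret is at least $\frac\gamma2\min\{n,\lfloor K/2\rfloor\}$.*

The whole hypercube is $1/d$-exposed. Each variant therefore has regret $\Omega(2^d/d)$ for large $K$, provided in the second that $\beta\ge0$ and $\beta(N)\to0$. The proof is in Appendix D.

## 6 Conclusions and Future Work

We showed that greedy linearised networks cannot explore efficiently through their initialisation alone, even with noiseless affine rewards and horizon one. Under least-squares refitting on the hypercube, the best architecture and initialisation improve on a lookup table by only a factor of order $d/\log d$. An external bonus achieves regret $O(d)$. In this setting, OPIQ's separation of optimism from the value estimate cannot be replaced by better network design.

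Our bounds do not cover feature learning, partial replay, or randomised action selection. We also leave open a factor of $\log d$ between the online lower bound and the refitting rate, and the exact exponent on the sphere.

## A Proof of Theorem 1

### A.1 A Common Form for the Two Training Rules

Fix an order on $Y$ and define a matrix $G$ indexed by $Y$. For a refitting agent, let $G_{xy}=k(x,y)+\lambda\mathbb 1\{x=y\}$. For an online agent, let
$$G_{xy}=\begin{cases}k(x,y)&y<x,\\ 1/\eta_1&y=x,\\ 0&y>x.\end{cases}$$
The first matrix is positive definite, and the second is triangular with positive diagonal. In both cases every principal submatrix $G_D$ has positive determinant.

For $D\subseteq Y$ and $x\in Y\setminus D$, define
$$Q^r_D(x)=f(x)+G_{xD}\,G_D^{-1}(r-f)_D,\tag{2}$$
where $G_{xD}$ is the row $(G_{xy})_{y\in D}$ and $Q^r_\emptyset=f$.

For a refitting agent, (2) is the prediction at $x$ after each element of $D$ has been tried once. For an online agent, it is the prediction after the elements of $D$ preceding $x$ have been tried once each, in increasing order. Indeed, the coefficient of $k(\cdot,y)$ added by the online rule is
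$$\alpha_y=\eta_1\Big(r(y)-f(y)-\sum_{y'\in D,\ y'<y}k(y,y')\alpha_{y'}\Big),$$
and these equations say that $G_D\alpha=(r-f)_D$.

For $D\subseteq Y$ and any $x\in Y$, set
$$\mu_D=G_D^{-1}f_D,\qquad u_D(x)=f(x)-G_{xD}\,\mu_D.$$
Then $u_D=0$ on $D$, and $u_D(x)=Q_D^0(x)$ for $x\notin D$. The latter is what remains of the initialisation at $x$.

**Lemma 1.** *For $D\subseteq Y$ and $x\in Y\setminus D$, there is a vector $p\ge0$ indexed by $D$, with support $E$, such that*
$$\sum_{y\in D}p_yG_{yz}\ge G_{xz}\quad\text{for all }z\in D,\tag{3}$$
$$Q_E^r(x)=u_E(x)+\sum_{y\in D}p_y\,r(y)\quad\text{for all }r,\qquad u_E(x)=f(x)-\sum_{y\in D}p_yf(y).\tag{4}$$

*Proof.* It suffices to find $p\ge0$ satisfying (3) with equality on its support $E$. Then $p_E^\top=G_{xE}G_E^{-1}$, and (4) follows from the definitions.

For a refitting agent, minimise $\frac12p^\top G_Dp-G_{xD}\,p$ over $p\ge0$. The optimality conditions are exactly the required ones.

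For an online agent, go through $z\in D$ in decreasing order and set
$$p_z=\eta_1\max\Big\{0,\ G_{xz}-\sum_{y\in D,\ y>z}p_yG_{yz}\Big\}.$$
This gives (3), with equality whenever $p_z>0$. ∎

### A.2 The Two Alternatives

Consider the condition
$$Q_D^r(x)\ge r(x)-\gamma/2\quad\text{for all }r\in\mathcal F,\ D\subseteq Y,\ x\in Y\setminus D.\tag{O}$$

Suppose that (O) fails at $(r,D,x)$. For an online agent, discard the elements of $D$ that follow $x$, which does not change (2). Present the states $(y,r(y)-\gamma/2)$ for $y\in D$ in increasing order. If the agent stops at one of them, repeat that state forever. Otherwise, present $(x,r(x)-\gamma/2)$ forever, where the agent stops because (O) fails.

Stopping does not change the network, so the agent keeps stopping. Each stop costs $\gamma/2$, and there are at most $n-1$ tries. This proves (a).

For the rest of Appendix A we assume (O) and prove (b).

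Let $p$ and $E$ be given by Lemma 1, and write $|p|=\sum_yp_y$. Since $p\ge0$ and $r_x\le0$ on $E$, equation (4) and (O) give
$$u_E(x)\ \ge\ Q_E^{r_x}(x)\ \ge\ \gamma/2.\tag{5}$$
Applying (O) to $r\equiv1$ gives $u_E(x)+|p|\ge1-\gamma/2$. Adding (5) yields
$$u_E(x)\ge(1-|p|)/2.\tag{6}$$
Finally, suppose that $B\subseteq D$ satisfies $\mu_B\ge0$. Multiplying (3) by $(\mu_B)_z$ and summing over $z\in B$ gives
$$G_{xB}\,\mu_B\le\sum_{y\in D}p_y\,G_{yB}\,\mu_B=\sum_{y\in D}p_y\big(f(y)-u_B(y)\big).$$
By (4), this rearranges to
$$u_B(x)\ \ge\ u_E(x)+\sum_{y\in D}p_y\,u_B(y).\tag{7}$$

**Lemma 2.** *For every $B\subseteq Y$, we have $\mu_B\ge0$ and $u_B(x)\ge\gamma/2$ for all $x\in Y\setminus B$.*

*Proof.* We use induction on $|B|$. For $y\in B$, eliminating the other variables from $G_B\mu_B=f_B$ gives
$$(\mu_B)_y=\frac{\det G_{B\setminus\{y\}}}{\det G_B}\;u_{B\setminus\{y\}}(y),$$
where the empty determinant is $1$. The right side is positive by the induction hypothesis. Hence $\mu_B\ge0$, which also holds vacuously for $B=\emptyset$.

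Now let $x\notin B$, and apply (7) with $D=B$. The sum vanishes because $u_B=0$ on $B$. So (5) gives $u_B(x)\ge\gamma/2$. ∎

Lemma 2 already shows that the agent overestimates every untried element of $Y$ when $r\equiv0$. The next lemma shows that the overestimate is larger while the buffer is a sparse random set.

**Lemma 3.** *Fix $x\in Y$ and $1\le t\le n$. Let $U$ be a uniformly random subset of $Y\setminus\{x\}$ of size $t-1$, and let $B\subseteq U$ depend arbitrarily on $U$. Then*
$$\mathbb E\min\{1,u_B(x)\}\ \ge\ \frac1{16}\min\Big\{1,\frac{\gamma n}{t}\Big\}.$$

*Proof.* For each $v\in Y$, apply Lemma 1 to $v$ and $D=Y\setminus\{v\}$, obtaining a vector $p^v$. Define a Markov chain $(X_i)$ on $Y\cup\{\dagger\}$, with $\dagger$ absorbing, by
$$P(v,y)=\frac{p^v_y}{\max\{1,|p^v|\}},\qquad P(v,\dagger)=q(v):=\max\{0,1-|p^v|\},$$
where $p^v_v=0$. This chain does not depend on $U$ or $B$.

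Fix $B$. By Lemma 2, $\mu_B\ge0$ and $u_B\ge0$ on $Y$. Combining (7) with the average of (5) and (6), or with (5) alone when $q(v)=0$, gives
$$u_B(v)\ \ge\ \frac{\gamma+q(v)}4+\sum_{y\in Y}P(v,y)\,u_B(y)\qquad(v\in Y\setminus B).\tag{8}$$

Let $a_\ell(v)=\Pr_v(X_0,\dots,X_{\ell-1}\notin B)$, with $a_0=1$. We claim that
$$u_B(v)\ge\frac{\gamma\ell}{4}\,a_\ell(v)\qquad\text{for all }v\in Y\text{ and integers }0\le\ell\le1/\gamma.\tag{9}$$
This is immediate if $\ell=0$ or $v\in B$. Otherwise $a_\ell(v)=q(v)+\sum_yP(v,y)a_{\ell-1}(y)$. Using (8), induction on $\ell$, and $\gamma(\ell-1)\le1$, we obtain
$$u_B(v)\ge\frac\gamma4+\frac{\gamma(\ell-1)}4\,a_\ell(v)\ge\frac{\gamma\ell}4\,a_\ell(v),$$
which proves (9).

Take $L=\min\{\lfloor1/\gamma\rfloor,\lceil n/(2t)\rceil\}$, and start the chain at $x$ independently of $U$. We have $X_0\notin U$, and each later $X_i$ lies in $U$ with probability at most $t/n$. Since $B\subseteq U$, a union bound gives
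$$\mathbb E\,a_L(x)\ge1-(L-1)t/n\ge1/2.$$
The right side of (9) is at most $1$, so $\mathbb E\min\{1,u_B(x)\}\ge\gamma L/8$. The lemma follows because $\gamma L\ge\frac12\min\{1,\gamma n/t\}$. ∎

### A.3 Completing the Proof

Let $r\equiv0$. We present distinct inputs from $Y$. When $B$ is the set already presented and $x$ is the next input, we use the payoff $\tau=\min\{1,u_B(x)\}$, which is positive by Lemma 2. In both constructions below the agent predicts $u_B(x)\ge\tau$. It therefore tries and incurs regret $\tau$.

For the first bound, let $m=\min\{K,n\}$, and present a uniformly random $m$-element subset of $Y$ in increasing order. Conditional on $x$ belonging to this subset, the other elements form a uniform subset of $Y\setminus\{x\}$ of size $m-1$, which contains $B$. By Lemma 3, the expected regret is at least
$$\frac m{16}\min\Big\{1,\frac{\gamma n}m\Big\}=\frac1{16}\min\{K,\gamma n\}.$$

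For the second bound, the agent refits, so (2) is valid for any order of presentation. Present all of $Y$ in a uniformly random order. Applying Lemma 3 to the input in position $t$, and using $\gamma n\ge1$, the expected regret is at least
$$\frac1{16}\sum_{t=1}^n\min\Big\{1,\frac{\gamma n}t\Big\}\ \ge\ \frac1{16}\int_{\gamma n}^{n}\frac{\gamma n}{s}\,ds=\frac{\gamma n}{16}\ln\frac1\gamma.$$

In each case some deterministic sequence attains at least the expectation. Regret per episode is nonnegative, so the sequence can be extended arbitrarily to length $K$. This proves (b). ∎

## B Proof of Theorem 2

Write $j=j_K$.

### B.1 Lower Bounds

Any set with pairwise Hamming distances at least $j$ is $\gamma$-exposed for $\gamma=j/d$. To see this, take
$$r_x(y)=\gamma-1+\frac{\langle x,y\rangle}d=\gamma-\frac{2\,\mathrm{dist}(x,y)}d.$$

Suppose $j\ge2$. The balls of radius $j-1$ around a maximal such set cover the cube. The set therefore has at least $2^d/V(j-1)>K$ elements, by the minimality of $j$. Equation (1) gives $\mathrm{Reg}(K)\ge jK/(32d)$.

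Suppose $j=1$, and take $Y=\mathcal X$ and $\gamma=1/d$. Equation (1) gives
$$\mathrm{Reg}(K)\ge\frac1{16d}\min\{2^d,K/2\}.$$
This proves part 3, and also part 1 when $K\le2^{d+1}$. For $K>2^{d+1}$ and a refitting agent, Theorem 1 gives
$$\mathrm{Reg}(K)\ge\min\Big\{\frac K{4d},\ \frac{2^d\ln d}{16d}\Big\},$$
which completes part 1.

Finally, let $K<e^{d/8}$. Hoeffding's inequality gives $V(\lfloor d/4\rfloor)\le2^de^{-d/8}$, so $j>d/4$. Since $K\le2^{d+1}$, both cases above give $\mathrm{Reg}(K)\ge jK/(32d)\ge K/128$.

### B.2 Upper Bound

Partition $\mathcal X$ into cells. For constants $\nu>0$ and $C$, use the exact fit with
$$k(x,y)=\mathbb 1\{x,y\text{ lie in the same cell}\}+\nu\,\mathbb 1\{x=y\},\qquad f\equiv C.$$
This kernel is strictly positive definite. At tried inputs, $Q=r$. If $x$ is untried and its cell contains the distinct tried inputs $y_1,\dots,y_m$, then
$$Q(x)-r(x)=\frac{\nu\,(C-r(x))+\sum_{i=1}^m\big(r(y_i)-r(x)\big)}{\nu+m}.\tag{10}$$
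The agent errs only when $\tau$ lies between $Q(x)$ and $r(x)$. The regret of an episode is therefore at most $|Q(x)-r(x)|$.

**Coarse cells.** Suppose there are $J$ cells, and $r$ varies by at most $\omega$ on each. Take $C=3$. The first visit to each cell results in a try, and costs at most $5$. By (10), each later visit costs at most $5\nu+\omega$. Hence
$$\mathrm{Reg}(K)\le5J+(5\nu+\omega)K.\tag{11}$$

If $j>d/2$, the trivial bound $5K$ is at most $10jK/d$. Otherwise, choose a maximal set of centres at pairwise distances at least $2j+3$, and assign each input to a nearest centre. The cells have diameter at most $4j+4$, so we may take $\omega=16j/d$. The balls of radius $j+1$ around the centres are disjoint, and
$$V(j+1)\ge\sum_{i=0}^j\binom di\frac{d-i}{i+1}\ge\frac{d-j}{j+1}\,V(j)\ge\frac d{4j}\,V(j).$$
Thus $J\le2^d/V(j+1)\le4jK/d$. With $\nu=1/d$, equation (11) gives $\mathrm{Reg}(K)\le41jK/d$.

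**Fine cells.** Let $h$ be the largest number of the form $2^\ell-1$ that is at most $d$, so that $h+1>d/2$. The Hamming code partitions $\{-1,1\}^h$ into balls of radius $1$. Applying it to the first $h$ coordinates, for each value of the others, partitions $\mathcal X$ into cells of size $h+1$ and diameter at most $2$.

Take $\nu=1$ and $C=6$. In (10) we have $C-r(x)\in[4,8]$, and the sum has absolute value at most $4m/d\le4$. Hence
$$0\le Q(x)-r(x)\le\frac{12}{m+1}.$$
The network never underestimates, so regret arises only when an input is tried for the first time. Each such try increases $m$ in its cell by one. Therefore, for all $K$,
$$\mathrm{Reg}(K)\le\frac{2^d}{h+1}\sum_{m=0}^h\frac{12}{m+1}\le\frac{24\cdot2^d\,(1+\ln(d+1))}{d}\le\frac{80\cdot2^d\ln d}{d}.$$

Choosing the better of the two constructions proves part 2. ∎

## C Proof of Theorem 3

By a volume comparison, for each $\delta\in(0,1]$ the sphere contains a $\delta$-separated set $Y_\delta$ of size $n\ge a_d\delta^{-(d-1)}$, where $a_d>0$ depends only on $d$. This set is $\gamma$-exposed for $\gamma=\delta^2/2$, using
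$$r_x(y)=\gamma-1+\langle x,y\rangle=\gamma-\tfrac12\|x-y\|_2^2.$$

For part 1, take $\delta=K^{-1/(d-1)}$ in (1). This gives
$$\mathrm{Reg}(K)\ge\tfrac1{32}\min\{a_d,\tfrac12\}\,K^{1-2/(d-1)}.$$

For part 2, partition the sphere into $O_d(\delta^{-(d-1)})$ cells of diameter at most $\delta$. The derivation of (11) applies to any input space. Use it with $\nu=\omega=\delta=K^{-1/d}$.

For part 3, fix the agent. If alternative (a) of Theorem 1 holds for some $Y_\delta$, then $\liminf_K\mathrm{Reg}(K)/K\ge\delta^2/4$. Otherwise (b) holds for every $\delta$. Since $d\ge4$, we have $\gamma n\ge a_d\delta^{3-d}/2\to\infty$ as $\delta\to0$. For each $K$ we can then choose $\delta$ with $\gamma n\ge K$, and (b) gives $\mathrm{Reg}(K)\ge K/16$. ∎

## D Proof of Proposition 1

**Random states.** Suppose (O) fails, and choose a violation $(r,D,x)$ with $|D|$ minimal. Draw states uniformly from
$$\{(y,\ r(y)-\gamma/2):y\in D\cup\{x\}\}.$$
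With positive probability the first $|D|$ draws enumerate $D$. By minimality, each of them is tried. Repeated inputs do not change an exact fit, so $x$ is then never tried. The expected regret tends to infinity.

If (O) holds, take $r\equiv0$ and draw uniformly from $\{(y,\gamma/2):y\in Y\}$. By Lemma 2, each input is tried on its first arrival, at a cost of $\gamma/2$. Almost surely every input arrives, and monotone convergence gives the claim.

**Intrinsic rewards.** The bound is trivial if $K<m+1$. Otherwise shrink $Y$ to size $\min\{n,\lfloor K/(m+1)\rfloor\}$, and call this size $n$. We present each input in a block of $m$ consecutive episodes. After completed blocks of tries on $D$, the prediction at a fresh input $x$ is $\beta(m)+Q_D^r(x)$. Here (2) is formed with $f-\beta(m)$ in place of $f$, and $\lambda/m$ in place of $\lambda$.

If the agent stops at a state $(y,r(y)-\gamma/4)$ within the first $mn$ episodes, we repeat that state. This costs at least $(K-mn)\gamma/4\ge\gamma n/4$.

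If (O) fails at $(r,D,x)$, present the blocks for $D$ and then $x$, all with these payoffs. A stop occurs at $x$ or earlier, because $\beta(m)+Q_D^r(x)<r(x)-\gamma/4$.

If (O) holds, take $r\equiv0$. Open each block with payoff $\gamma/2$, and use payoff $-\gamma/4$ for its remaining episodes. By Lemma 2 and $\beta(m)\ge0$, each opening episode is a try costing $\gamma/2$. Either all $n$ blocks are completed, or a stop of the kind above occurs. In both cases the regret is at least $\gamma n/4$.

**No known payoff.** The bound is trivial if $K=1$. Otherwise shrink $Y$ to size $\min\{n,\lfloor K/2\rfloor\}$, and call this size $n$. First offer $z$ alone. From then on $Q(z)=\gamma/2$. On $\mathcal X$, the network behaves as an exact-fit agent with the strictly positive definite kernel
$$k(x,y)-\frac{k(x,z)\,k(z,y)}{k(z,z)}.$$
Its initialisation is the network after this first episode, which does not depend on $r$. Define (2) with this kernel and initialisation.

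Suppose that $Q_E^{r_x}(x)<\gamma/2$ for some $x\in Y$ and $E\subseteq Y\setminus\{x\}$. Take $r=r_x$, offer the elements of $E$ singly, and then offer $\{x,z\}$ repeatedly. The agent chooses $z$ in at least $K-n\ge n$ of these episodes, losing at least $\gamma/2$ in each.

Otherwise (5) holds, and this is the only consequence of (O) used in Lemma 2. Take $r\equiv0$ on $\mathcal X$, and offer $\{x,z\}$ once for each $x\in Y$. By Lemma 2 the agent chooses $x$ every time, for a total regret of $\gamma n/2$. ∎
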